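# A Short Proof of the Regret Bound for Exploratory Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $4\sqrt{T\log n}$ regret bound of Mei *et al.* [2019] for Exploratory Conservative Policy Optimization (ECPO) over a convex policy class. The proof bounds a single quantity, the normalizing constant of the update, once from below and once from above. It needs no three-point identity and no estimate of how far the policy moves. The same argument covers the horizon-free temperature schedule, which the original paper states without proof. We also derive the monotonic improvement and fixed point properties of ECPO from one identity for the same constant.

## 1 Introduction

Many policy optimization methods first reweight the current policy by exponentiated rewards and then fit a new policy to the result by maximum likelihood [Nenu *et al.*, 2026]. ECPO [Mei *et al.*, 2019] is a method of this kind with an added entropy bonus. Its main performance guarantee, Theorem 1 of that paper, is sublinear regret over any convex policy class.

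The original proof follows the mirror descent template. It expands the regret by the three-point identity and controls the resulting terms with three lemmas. One handles the projection. The other two bound the KL divergence between the current and reweighted policies, one in each direction, using strong convexity of the negative entropy.

In this paper, we show that the expansion and both divergence estimates can be dropped. Optimality of the projection and Jensen's inequality bound the normalizing constant from below. Hölder's inequality and Hoeffding's lemma bound it from above. Comparing the two bounds gives a telescoping sum. This is the classical pattern of analysis for exponential weights, and our contribution is to observe that both the projection and the entropy bonus of ECPO fit into it.

### 1.1 Notation and Problem Setting

There are $n\ge2$ actions or trajectories, and $\Delta$ is the set of distributions over them. Policies and the reward $r$ are vectors in $\mathbb R^n$. Products, powers and logarithms act coordinatewise, and an unindexed $\sum$ adds up coordinates. We write $D_{\mathrm{KL}}(p\|q)=\sum p\log(p/q)$ and $\mathcal H(p)=-\sum p\log p$. Given a policy class $\Pi\subseteq\Delta$, the regret of $\pi_1,\dots,\pi_T$ against $\pi\in\Pi$ is

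$$R_T=\sum_{t=1}^T(\pi-\pi_t)^\top r .$$

## 2 The ECPO Update

Fix temperatures $\tau,\tau'$ and put $\eta=\tau+\tau'>0$. One step of ECPO sends a policy $p$ to a policy $p^+$:

$$
\begin{aligned}
&\textbf{(Lift)} && \bar p=\frac{w}{\sum w},\quad\text{where } w=p^{\tau/\eta}e^{r/\eta},\\
&\textbf{(Project)} && p^+\in\operatorname*{arg\,min}_{v\in\Pi}D_{\mathrm{KL}}(\bar p\,\|\,v).
\end{aligned}\tag{1}
$$

These are Eqs. (4) and (5) of Mei *et al.* [2019]. As in that paper, we take the update to be well defined, meaning that the minimum is finite and attained. This holds, for example, if $\Pi$ is closed and contains a policy of full support. Taking $\Pi=\Delta$ gives the update without projection.

The scaled logarithm of the normalizing constant,

$$\mathrm{SR}(p)=\eta\log\sum w,\tag{2}$$

is the *surrogate reward* of Mei *et al.* They use it to state monotonic improvement, but it plays no part in their regret proof.

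## 3 Analysis of ECPO

Our first result places $\mathrm{SR}(p)$ between a quantity involving the comparator's reward and one involving the learner's reward.

**Lemma 1.** *Let $\Pi$ be convex, $\|r\|_\infty\le1$, $\tau>0$ and $\tau'\ge0$. For all $p\in\Delta$ and $\pi\in\Pi$ with $D_{\mathrm{KL}}(\pi\|p)<\infty$,*

$$\pi^\top r-\tau D_{\mathrm{KL}}(\pi\|p)+\eta D_{\mathrm{KL}}(\pi\|p^+)\;\le\;\mathrm{SR}(p)\;\le\;p^\top r+\frac1{2\tau}+\tau'\log n .$$

Summing over rounds gives the regret bound.

**Theorem 1** (Mei *et al.* [2019], Theorem 1). *Let $\Pi$ be convex and $\|r\|_\infty\le1$, and let $\pi\in\Pi$ satisfy $D_{\mathrm{KL}}(\pi\|\pi_1)\le\log n$. Compute $\pi_{t+1}=\pi_t^+$ using*

$$\tau'=\frac1{\sqrt{s\log n}},\qquad \tau+\tau'=\sqrt{\frac{s}{2\log n}},$$

*where (i) $s=T$, or (ii) $s=t+1$, or (iii) $s=t$ and $\pi_1$ is uniform. Then, for every $T\ge1$,*

$$R_T\le4\sqrt{T\log n}.$$

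The conditions on $r$ and $D_{\mathrm{KL}}(\pi\|\pi_1)$ are those used in the original proof. The latter holds for every $\pi\in\Pi$ when $\pi_1$ is the uniform policy or its projection.

Cases (ii) and (iii) are the two ways to index the horizon-free schedule: by the policy being produced, or by the policy being updated. In case (iii) the first step has $\tau<0$. This is harmless from a uniform start, but from other starts the bound can be false (Appendix B).

The other theorem of Mei *et al.* concerns the same quantity and needs no convexity.

**Theorem 2** (Mei *et al.* [2019], Theorem 2). *Fix $\tau>0$, $\tau'\ge0$ and any class $\Pi=\{\pi_\theta:\theta\in\mathbb R^d\}$. Let $p=\pi_{\theta_t}$.*

1. **(Monotonic Improvement)** *$\mathrm{SR}(p^+)\ge\mathrm{SR}(p)$.*
2. **(Fixed Points)** *Suppose $\pi_\theta$ is positive and differentiable in $\theta$. Gradient descent on $\theta\mapsto D_{\mathrm{KL}}(\bar p\|\pi_\theta)$ leaves $\theta_t$ fixed exactly when $\theta_t$ is a stationary point of $\mathrm{SR}(\pi_\theta)$.*

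Complete proofs are in Appendix A.

## 4 Related Work

The closest work is Mei *et al.* [2019], to whom the algorithm, the surrogate and both theorems are due. Tomar *et al.* [2020] and Chan *et al.* [2021] discuss ECPO, but we know of no later proof of its regret bound. Our argument shares one step with the original, the first-order condition for the projection, which underlies their Lemma 3. This condition is a classical property of reverse information projections [Csiszár and Tusnády, 1984; Li, 1999; Larsson *et al.*, 2024], and we rederive it in one line. Their Lemmas 4 and 5 are not needed.

Bounding a normalizing constant from both sides is the standard analysis of exponential weights [Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006]. Györfi and Ottucsák [2007] and Chernov and Zhdanov [2010] use concavity of $x\mapsto x^\alpha$ to handle decreasing learning rates and discounting, and our Hölder step is the same device. Their algorithms do not project onto a policy class.

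Analyses of policy mirror descent usually rest on a three-point descent lemma; see Li and Wei [2026] for a recent account. Fang *et al.* [2020] obtain horizon-free bounds for mirror descent by mixing each dual iterate with the initial one. The Lift Step is such a mixture with the uniform policy, which explains why its entropy bonus permits a changing temperature. Their theorem differs from Theorem 1 in that it uses the Bregman projection, whose KL direction is opposite to that of Eq. (1), and a different mixing weight.

Our proof of Theorem 2 is the usual expectation-maximization identity [Dempster *et al.*, 1977; Neal and Hinton, 1998], an approach brought to reward maximization by Dayan and Hinton [1997]. We claim no new idea there.

## 5 Conclusion and Future Work

The regret bound for ECPO follows from two estimates of its normalizing constant, with or without knowledge of the horizon. Since Lemma 1 concerns a single round, the proof also applies unchanged when the reward vector varies between rounds. Like the original, it assumes exact updates. It would be useful to extend it to updates estimated from sampled trajectories.

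## A Proofs

### A.1 Proof of Lemma 1

*Proof.* All sums run over the support of $p$. This set contains the support of $\pi$, and $p^+$ is positive on it because $D_{\mathrm{KL}}(\bar p\|p^+)<\infty$.

**(Lower Bound)** The policy $p^+$ maximizes $\sum w\log v$ over $v$ in the convex set $\Pi$. The derivative at $p^+$ in the direction $\pi-p^+$ is therefore nonpositive, that is, $\sum\pi w/p^+\le\sum w$. By Jensen's inequality,

$$\mathrm{SR}(p)\;\ge\;\eta\log\sum\pi\,\frac{w}{p^+}\;\ge\;\sum\pi\,\big(r+\tau\log p-\eta\log p^+\big).$$

The right side equals $\pi^\top r-\tau D_{\mathrm{KL}}(\pi\|p)+\eta D_{\mathrm{KL}}(\pi\|p^+)+\tau'\mathcal H(\pi)$, and $\tau'\mathcal H(\pi)\ge0$.

**(Upper Bound)** Since $w=(pe^{r/\tau})^{\tau/\eta}\cdot1^{\tau'/\eta}$, Hölder's inequality gives the first step of

$$\mathrm{SR}(p)\;\le\;\tau\log\sum pe^{r/\tau}+\tau'\log n\;\le\;p^\top r+\frac1{2\tau}+\tau'\log n .$$

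The second step is Hoeffding's lemma, which is Taylor's theorem for $\psi(\lambda)=\log\sum pe^{\lambda r}$ at $\lambda=1/\tau$. Indeed $\psi(0)=0$ and $\psi'(0)=p^\top r$, while $\psi''(\lambda)\le1$ because it is the variance of $r\in[-1,1]$ under the distribution proportional to $pe^{\lambda r}$. □

### A.2 Proof of Theorem 1

*Proof.* Write $L=\log n$ and $D_t=D_{\mathrm{KL}}(\pi\|\pi_t)$. Let $\tau_t,\tau'_t,\eta_t$ be the temperatures used to update $\pi_t$. If all $\tau_t>0$, Lemma 1 shows inductively that each $D_t$ is finite and that

$$(\pi-\pi_t)^\top r\le\tau_tD_t-\eta_tD_{t+1}+\frac1{2\tau_t}+\tau'_tL .$$

If also $\tau_{t+1}\le\eta_t$ for all $t$, then summing and using $D_t\ge0$ and $D_1\le L$ gives

$$R_T\le\tau_1L+\sum_{t=1}^T\Big(\frac1{2\tau_t}+\tau'_tL\Big).\tag{3}$$

It remains to substitute the schedules. They have $\tau=(s-\sqrt2)/\sqrt{2sL}$, which is positive for $s\ge2$. We use that $s-\sqrt2\ge s/2$ for $s\ge3$.

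**(Known Horizon)** If $T\le2$, then $R_T\le2T\le4\sqrt{T\log2}$. If $T\ge3$, then $\eta/2\le\tau\le\eta$, and Eq. (3) gives

$$R_T\le\eta L+\frac T\eta+T\tau'L=\Big(\frac1{\sqrt2}+\sqrt2+1\Big)\sqrt{TL}<4\sqrt{TL}.$$

**(Unknown Horizon)** We have $\tau_{t+1}\le\eta_t$ because $(\sqrt s-\sqrt{s-1})/\sqrt2\le1/\sqrt s$. A step with index $s\ge2$ contributes $c_s\sqrt L$ to the sum in Eq. (3), where

$$c_s=\frac{\sqrt{s/2}}{s-\sqrt2}+\frac1{\sqrt s}.$$

Here $c_2=1+\sqrt2$. For $s\ge3$, each of the two terms is at most $(s-\sqrt2)^{-1/2}$, so concavity of the square root gives

$$c_s\le\frac2{\sqrt{s-3/2}}\le\frac{4}{\sqrt{s-1}+\sqrt{s-2}}=4\big(\sqrt{s-1}-\sqrt{s-2}\big).$$

In case (ii), the only other term in Eq. (3) is $\tau_1L\le\sqrt{2L}$. In case (iii), the lift of the uniform policy depends on the temperatures only through $\eta_1$, so we may take $(\tau_1,\tau'_1)=(\eta_1,0)$ without changing any iterate. The other terms in Eq. (3) then total $\eta_1L+1/(2\eta_1)=\sqrt{2L}$. In both cases,

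$$\frac{R_T}{\sqrt L}\le\sqrt2+\sum_{s=2}^{T+1}c_s\le1+2\sqrt2+4(\sqrt T-1)<4\sqrt T.\qquad\square$$

### A.3 Proof of Theorem 2

*Proof.* By Eqs. (1) and (2), the lift $\bar v$ of any policy $v$ satisfies $\eta\log\bar v=r+\tau\log v-\mathrm{SR}(v)$. Put $G(v)=\mathrm{SR}(v)+\tau D_{\mathrm{KL}}(\bar p\|v)$. When $G(v)$ is finite, subtracting the identities for $p$ and $v$ and averaging under $\bar p$ gives

$$G(v)-G(p)=\eta D_{\mathrm{KL}}(\bar p\|\bar v)\ge0 .$$

Thus $p$ minimizes $G$.

**(Monotonic Improvement)** Since $p\in\Pi$, passing from $p$ to $p^+$ does not increase the second term of $G$. Hence it does not decrease the first.

**(Fixed Points)** The gradient of $G(\pi_\theta)$ vanishes at $\theta_t$, so $\nabla_\theta\mathrm{SR}(\pi_\theta)=-\tau\nabla_\theta D_{\mathrm{KL}}(\bar p\|\pi_\theta)$ there. One side is zero exactly when the other is. □

## B Details of the Initialization

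This section justifies the remarks after Theorem 1. It is not used in the proofs above.

**A valid start inside $\Pi$.** Let $u$ be uniform, so that $D_{\mathrm{KL}}(\pi\|u)=\log n-\mathcal H(\pi)\le\log n$. With $r=0$ and $\tau'=0$, the policy $u^+$ is the projection of $u$, and $\mathrm{SR}(u)=0$. The lower bound of Lemma 1 then gives $D_{\mathrm{KL}}(\pi\|u^+)\le\log n$ for all $\pi\in\Pi$.

**Uniformity cannot be dropped in case (iii).** Take $n=3$, $r=(1,-1,-1)$, $\varepsilon\in(0,1)$ and

$$\Pi=\big\{\big(x,\;(1-\varepsilon)(1-x),\;\varepsilon(1-x)\big):x\in[0,1]\big\}.$$

Start at $x_1=1/2$, so that $D_{\mathrm{KL}}(\pi\|\pi_1)\le\log2$ throughout $\Pi$. The Project Step sets $x_{t+1}$ equal to the first coordinate of the lift of $\pi_t$.

Now let $\varepsilon\to0$. At $s=1$ the exponent $\tau/\eta=1-\sqrt2$ is negative, so the third weight diverges and $x_2\to0$. All later exponents are positive, so by induction $x_t\to0$ for each fixed $t\ge2$. The regret against $(1,0,0)$ therefore tends to $2T-1$, which exceeds $4\sqrt{T\log3}$ at $T=6$.

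If the first step is instead run with $(\tau_1,\tau'_1)=(\eta_1,0)$, the proof in Appendix A.2 gives case (iii) for every $\pi_1$ with $D_{\mathrm{KL}}(\pi\|\pi_1)\le\log n$.
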